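\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ans}{\mathrm{ans}}
\newcommand{\GIP}{\mathrm{GIP}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\relu}{ReLU}

\title{On Limitations of Very Wide Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a Transformer make up in width for what it lacks in depth? Peng, Narayanan and Papadimitriou proved that one attention layer needs $n\log n$ bits of width to compose two functions on $n$ points. Their bound, like the later ones for several layers, says nothing about a model wide enough to hold its prompt. We prove unconditional bounds that are superpolynomial in the length of the prompt. A softmax layer with the usual feed-forward block needs size $n^{\Theta(\sqrt K)}$ to compose $K$ functions, for $K$ between a constant and about $(\log n/\log\log n)^2$. Here size measures the number of heads, the dimension, the number of hidden units and the magnitude of the weights. A smaller layer has essentially the log loss of a uniform guess. We also find the tradeoff between size and chain of thought when the feed-forward block is an arbitrary Lipschitz map of sublinear dimension, and we prove a superpolynomial bound for two unmasked layers with narrow feed-forward blocks.
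\end{abstract}

\section{Introduction}

Language models built on the Transformer architecture \cite{V17} often fail to combine facts that are stated in their prompt. Peng, Narayanan and Papadimitriou \cite{PNP24} traced one such failure to the architecture. Suppose that a prompt lists two functions $f$ and $g$ on $n$ points and asks for $f(g(x))$. Their main theorem says that a layer with $H$ heads, dimension $d$ and precision $p$ must sometimes err if $H(d+1)p<n\log n$, because too few bits reach the token at which the answer is due.

Does the difficulty go away once enough bits get through? The subsequent literature has extended the theorem in other directions. Kozachinskiy et al.\ \cite{K25} removed the assumption on precision and obtained a size bound of $n^{\Omega(1)}$. Chakrabarti, Pitassi and Alman \cite{CPA26} proved nearly linear bounds for a layer of higher-order attention. Chen, Peng and Wu \cite{CPW24} reached any constant number $L$ of causally masked layers, showing that a variant of composition requires $Hdp>N^{2^{-4L}}$ on prompts of length $N$. None of these bounds exceeds the number of bits in the prompt, and an argument about an information bottleneck cannot do so. For a layer without a feed-forward block, Rajaraman, Sundaram and Tesfaye \cite{RST26} showed that most Boolean functions need exponentially many heads, but their bounds for explicit tasks are again linear. Superpolynomial bounds follow from circuit complexity if attention is hard or the precision is constant \cite{HAF22,LLZM24}. For softmax attention with logarithmic precision, the superpolynomial bounds for composition that we know of rest on complexity conjectures \cite{MS23,PNP24}.

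The gap matters, because a model may well be much larger than its prompt. Take a prompt that lists the mentor, the neighbor and the dentist of each of $n$ people, and then asks {\tt who is the dentist of the neighbor of Ada's mentor?} A layer of width about $3n$ can copy all three tables to its last token. It still has to compute the answer from them. The authors of \cite{PNP24} noted that their proof gives away this computation for free, and they posed the problem of proving lower bounds that take the restricted nature of the agents into account.

We prove such bounds. {\em One softmax layer, followed by the usual feed-forward block, needs size $n^{\Theta(\sqrt K)}$ to compose $K$ functions} (Theorem \ref{thm:main}). Thus no fixed polynomial suffices for every constant $K$. For polylogarithmic $K$ the bound is $n^{\Omega(\log n/\log\log n)}$, although the prompt has only $n\log^{O(1)}n$ sentences. The arithmetic is exact, the attention scores are arbitrary, and the sentences may come in any order. The lower bound also holds on average, in terms of the log loss on random permutations. By contrast, pointer doubling performs such tasks with $O(\log K)$ small layers \cite{SHT24}.

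The same method applies to {\em chain of thought} (CoT). The CoT bound of \cite{PNP24} is vacuous once $Hdp\geq n$, and that of \cite{BKS25} concerns hard attention. We allow size $n^s$, and hence $n^s$ heads, and an arbitrary Lipschitz map in place of the feed-forward block, provided that the heads write into $n^{1-\eps}$ dimensions. With $R$ steps of CoT, such a layer can compose $\Theta(s(R+1))$ functions, and on longer chains it is at chance (Theorem \ref{thm:cot}).

Finally, a superpolynomial bound survives a second layer of attention, without any mask, if the feed-forward blocks are narrow (Theorem \ref{thm:two}). We do not treat three or more layers, so our results complement those of \cite{CPW24} and do not contain them.

\section{Preliminary definitions}

\paragraph{Transformer.} A layer receives tokens $e_1,\dots,e_N\in\R^d$. Head $h\in[H]$ has a score matrix $A_h$ (the product of its query and key matrices) and a value matrix $V_h$, both in $\R^{d\times d}$. At position $i$ the layer computes
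\[
z_i=e_i+\sum_{h=1}^H\frac{\sum_j\exp(e_i^\top A_he_j)\,V_he_j}{\sum_j\exp(e_i^\top A_he_j)}
\]
and outputs $\Phi(z_i)$. Concatenation of heads is the special case in which the $V_h$ write into disjoint coordinates. The layer is {\em standard} if
\[
\Phi(z)=W_0z+b_0+W_2\,\sigma(W_1z+b_1),
\]
with $m$ hidden units and a $1$-Lipschitz activation satisfying $|\sigma(0)|\leq1$, such as $\relu$.

Let $S\geq2$. A standard layer has {\em size} $S$ if $H,d,m\leq S$, and all entries of the tokens, of the $V_h$ and of the weights and biases of $\Phi$ lie in $[-S,S]$. In a {\em Lipschitz layer} of size $S$, the conditions on $\Phi$ are only that $\|\Phi(0)\|_\infty\leq S$ and $\|\Phi(z)-\Phi(z')\|_\infty\leq S\|z-z'\|_\infty$. The matrices $A_h$ are unrestricted, and all arithmetic is over the reals. Polynomial size thus allows polynomially many parameters, each with $O(\log n)$ bits before the binary point and any number after it.

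\paragraph{Function composition.} An instance of {\em $K$-fold composition} consists of $f_1,\dots,f_K:[n]\to[n]$ and $x\in[n]$. Its answer is $\ans=f_K(\cdots f_1(x)\cdots)$. The prompt has a {\em sentence} for each triple $(i,a,f_i(a))$, in any fixed order, followed by the query. The tokens of a sentence are an arbitrary function of its triple, and those of the query are an arbitrary function of $x$. This allows any positional encoding when sentences occupy fixed slots.

The output at the last token is a vector of logits $(\Phi_y)_{y\in[n]}$, and its softmax is the predicted distribution. A model {\em solves} the problem if it gives $\ans$ probability at least $2/3$ on every prompt. Its {\em log loss} is minus the natural logarithm of that probability. In a {\em random permutation prompt}, the $f_i$ are uniform permutations, $x$ is uniform, and all are independent.

\paragraph{Scalar heads.} Consider a linear functional of the output of one head at the last token. Merge the tokens of each sentence into one item, and all the remaining tokens into an item $*$. The functional takes the form
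\begin{equation}\label{eq:head}
\frac{\sum_\varsigma\alpha(\varsigma)v(\varsigma)}{\sum_\varsigma\alpha(\varsigma)},
\end{equation}
where $\varsigma$ ranges over $*$ and the sentences present. The {\em rate} $\alpha(\varsigma)>0$ is the sum of the exponentiated scores of the item, and $v(\varsigma)$ is its weighted mean value. Both depend only on $\varsigma$ and $x$. We call \eqref{eq:head} a {\em scalar head} if all values lie in $[-1,1]$. Its {\em profile} is the list of the rates of all possible sentences, as a function of $x$. A {\em feature} is a convex combination of scalar heads.

In a layer of size $S$ we have $\|V_he_j\|_\infty\leq S^3$ and $H+1\leq S^2$, and a constant in $[-1,1]$ is a scalar head with any profile. Hence each coordinate of $z_N$ is $S^5$ times a feature, and each affine function of $z_N$ with coefficients in $[-S,S]$ is $S^7$ times a feature. Together these features use at most $H$ profiles.

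\paragraph{Two inequalities.} Logarithms written $\log$ are binary. The derivative of softmax in direction $v$ has entries $p_i(v_i-\langle p,v\rangle)$, so
\begin{equation}\label{eq:soft}
\|\softmax(a)-\softmax(a')\|_1\leq2\|a-a'\|_\infty.
\end{equation}
We also use hypercontractivity \cite[Theorem 9.21]{OD14}: a polynomial $Z$ of degree $B$ in independent uniform signs satisfies $\|Z\|_p\leq(p-1)^{B/2}\|Z\|_2$ for $p\geq2$.

\section{The Impossibility of Composition in Polynomial Size}

Our main result determines the exponent of the required size up to a constant factor.

\begin{theorem}\label{thm:main}
Let $n$ be sufficiently large and $10^6\leq K\leq\big(\frac{\log n}{4\log\log n}\big)^2$.
\begin{enumerate}
\item[(a)] No standard layer of size $n^{\sqrt K/1000}$ solves $K$-fold composition. In fact, the expected log loss of such a layer on a random permutation prompt is at least $\ln n-n^{-\sqrt K/1000}$.
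\item[(b)] A standard $\relu$ layer of size $n^{\sqrt K+4}$ solves $K$-fold composition.
\end{enumerate}
\end{theorem}

The tools come from the study of small-depth threshold circuits. A logit is a weighted vote of hidden units, so it is enough to show that no single unit correlates with the answer; this is the discriminator method of Hajnal et al.\ \cite{HMPST93}. The obstacle is that one unit listens to a huge number of heads, each of them nonlinear. Razborov and Wigderson \cite{RW93} met a similar obstacle in circuits with a bottom level of AND gates, and they used a random restriction to make those gates depend on few variables. We do the same to softmax heads. The restricted unit then has a short description, while the restricted problem still contains long random tables. This is the idea behind Andreev's function \cite{A87}, which Sakai et al.\ \cite{SSTT16} applied to circuits with symmetric gates. Related bounds for small-distance connectivity against AND--OR circuits appear in \cite{COST16}.

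To obtain the exponent $\sqrt K$, we chain $B$ random tables, each addressed by $O(t)$ steps of the composition. The restriction will fail with probability $n^{-\Omega(t)}$, the correlation will be $n^{-\Omega(B)}$, and the chain will use $O(tB)$ functions.

\paragraph{Planted prompts.} Fix $0<\eps\leq1$, let $n$ be large in terms of $\eps$, and let $t,B$ be positive integers with
\begin{equation}\label{eq:par}
20tB/\eps\leq K\leq n^{\eps/(8t)}.
\end{equation}
Put
\[
r=\lceil8t/\eps\rceil,\qquad q=\lceil n^{(1-\eps/2)/r}\rceil,\qquad M=q^r,\qquad \eta=n^{-\eps t/5}.
\]
By \eqref{eq:par} we have $t\log t\leq\log n$, so $2^r=n^{o(1)}$ uniformly in $t,B,K$. Since $q\leq2n^{(1-\eps/2)/r}$, it follows that
\begin{equation}\label{eq:est}
n^{1-\eps/2}\leq M\leq n^{1-\eps/2+o(1)},\qquad (Kq)^t\leq n^{\eps/4+o(1)},\qquad 2KqM/n\leq n^{-\eps/5}.
\end{equation}

Identify $\Omega=\Z_q^r\times\Z_2$ with a subset of $[n]$, and write its elements as $(w,b)$. Given {\em variables} $u=(u_{j,l})\in\Z_q^{B\times r}$ and {\em tables} $T_1,\dots,T_B:\Z_q^r\to\Z_2$, we define permutations $\pi_1,\dots,\pi_K$ of $[n]$ that fix every point outside $\Omega$. Divide the first $B(2r+1)\leq K$ steps into $B$ blocks of length $2r+1$. Within block $j$:
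\begin{itemize}
\item for $l\in[r]$, step $2l$ is a {\em variable step}, which adds $u_{j,l}$ to coordinate $l$ of $w$;
\item step $2r+1$ adds $T_j(w)$ to $b$.
\end{itemize}
Every other step is the identity. Note that step $1$ is not a variable step, and that no two variable steps are adjacent.

We hide this structure by the usual randomization of a product \cite{Kil88}. Draw $u$, $T=(T_j)$ and permutations $\iota=(\iota_0,\dots,\iota_K)$ of $[n]$ uniformly and independently, and set
\[
f_i=\iota_i\circ\pi_i\circ\iota_{i-1}^{-1},\qquad x=\iota_0(0,0).
\]
Let $w_j\in\Z_q^r$ be the sum of the first $j$ rows of $u$. For $y\in[n]$ define
\[
\chi_y(w)=\tfrac{n-1}{n}\big(\mathbf 1[\iota_K(w,0)=y]-\mathbf 1[\iota_K(w,1)=y]\big),\qquad
\Xi_y=\chi_y(w_B)\prod_{j=1}^B(-1)^{T_j(w_j)}.
\]

\begin{lemma}\label{lem:plant}
The planted prompt is a random permutation prompt, and for every function $G$ of the prompt,
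\[
\E\big[G\cdot(\mathbf 1[\ans=y]-1/n)\big]=\E[G\,\Xi_y].
\]
\end{lemma}

\begin{proof}
For fixed $u$ and $T$, the map $\iota\mapsto(\iota_0,f_1,\dots,f_K)$ is a bijection, so the latter permutations are uniform and independent. With $b=\sum_jT_j(w_j)$, the answer is $\iota_K(w_B,b)$. The point $\ans'=\iota_K(w_B,b+1)$ is the image of $\iota_0(0,1)$ under $f_K\circ\dots\circ f_1$. Given the prompt, it is therefore uniform on $[n]\setminus\{\ans\}$. Since $\Xi_y=\frac{n-1}n(\mathbf 1[\ans=y]-\mathbf 1[\ans'=y])$, its expectation given the prompt is $\mathbf 1[\ans=y]-1/n$.
\end{proof}

Once $\iota$ and $T$ are fixed, a feature is a function of $u$. The next lemma shows that this function is close to one with a short description.

\begin{lemma}\label{lem:simple}
There is a set $\mathcal N$ of functions $\Z_q^{B\times r}\to[-1,1]$, depending only on the parameters, with $\log|\mathcal N|\leq n^{\eps/4+o(1)}$ and the following property. For every finite set $\mathcal A$ of profiles there is a function $\beta(\iota)$ with $\E\beta\leq(|\mathcal A|+1)\eta$ such that, for all $\iota$ and $T$, every feature with profiles in $\mathcal A$ is uniformly within $\beta(\iota)$ of a member of $\mathcal N$.
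\end{lemma}

\begin{proof}
Consider one scalar head. Give $*$ and every possible sentence an independent exponential clock with its rate; this is the familiar Gumbel-max representation of softmax. In any set of items, each rings first with probability proportional to its rate. So on every prompt, \eqref{eq:head} is the expected value of the {\em winner}, the first item to ring among those present. The law of the clocks depends on $\iota$ only through $\iota_0$.

Fix $\iota_0$ and the clocks. Call a variable step $i$ {\em loud} if, for some value of its variable, the first sentence $(i,a,f_i(a))$ of $f_i$ to ring has $a\in\iota_{i-1}(\Omega)$. For a fixed value of the variable, $f_i$ is independent of $\iota_{i-1}$, because $\iota_i$ is uniform. The point $a$ is determined by $f_i$, so it lies in $\iota_{i-1}(\Omega)$ with probability $2M/n$. Thus step $i$ is loud with probability at most $2qM/n$.

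This event depends only on the pair $(\iota_{i-1},\iota_i)$. The pairs of different variable steps are disjoint and do not include $\iota_0$, so the events are independent. By \eqref{eq:est}, more than $t$ steps are loud with probability at most $(2KqM/n)^{t+1}\leq\eta$. Let $\beta_\alpha(\iota)$ be the probability of this over the clocks alone. It is determined by $\iota$ and the profile $\alpha$, and $\E\beta_\alpha\leq\eta$.

The sentences of $f_i$ with $a\notin\iota_{i-1}(\Omega)$ do not depend on $u$. Hence, if step $i$ is not loud, the same sentence of $f_i$ rings first for every $u$. For fixed $\iota$, $T$ and clocks, the winner therefore depends only on the variables of the loud steps.

Call a convex combination of $[-1,1]$-valued functions, each depending on at most $t$ variables, a {\em $t$-mixture}. Replacing the value of the winner by $0$ whenever more than $t$ steps are loud, we see that the scalar head is within $\beta_\alpha$ of a $t$-mixture. Consequently every feature with profiles in $\mathcal A$ is within $\sum_{\alpha\in\mathcal A}\beta_\alpha$ of a $t$-mixture.

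A $t$-mixture can be written as $\sum_JP_J(u_J)$, over at most $K^t$ sets $J$ of $t$ variables, with $\sum_J\max|P_J|\leq1$. Round the at most $(Kq)^t$ values of the $P_J$ toward zero, to multiples of $\eta/K^t$. The sum moves by at most $\eta$ and stays in $[-1,1]$. Let $\mathcal N$ be the set of rounded sums. Then
\[
\log|\mathcal N|\leq(Kq)^t\log(3K^t/\eta)\leq n^{\eps/4+o(1)},
\]
and we may take $\beta=\eta+\sum_{\alpha\in\mathcal A}\beta_\alpha$.
\end{proof}

The short description is allowed to depend on the tables. It nevertheless predicts almost nothing about the product in $\Xi_y$.

\begin{lemma}\label{lem:tables}
Let $D\leq n^{1-\eps}$, and fix any function $\psi:[-1,1]^D\to[-1,1]$. Let $P_1,\dots,P_D\in\mathcal N$ be chosen as arbitrary functions of $(\iota,T)$. Then for every $y$,
\[
\big|\E[\psi(P_1(u),\dots,P_D(u))\,\Xi_y]\big|\leq n^{-\eps B/10}.
\]
\end{lemma}

\begin{proof}
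Fix $\iota$. The map $u\mapsto(w_1,\dots,w_B)$ is a bijection. In the new variables, $\psi(P_1,\dots,P_D)\chi_y(w_B)$ belongs to a family $\mathcal F$ of at most $|\mathcal N|^D$ functions with values in $[-1,1]$, and $\mathcal F$ does not depend on $T$. For $F\in\mathcal F$ put
\[
Z_F=M^{-B}\sum_{w_1,\dots,w_B}F(w_1,\dots,w_B)\prod_{j=1}^B(-1)^{T_j(w_j)}.
\]
This is a polynomial of degree $B$ in the independent signs $(-1)^{T_j(w)}$. Its $M^B$ monomials are distinct, so $\|Z_F\|_2\leq M^{-B/2}$. Hypercontractivity with $p=2+D\log|\mathcal N|$ gives
\[
\E_T\max_{F\in\mathcal F}|Z_F|\leq\Big(\sum_{F\in\mathcal F}\E_T|Z_F|^p\Big)^{1/p}\leq2\,(p/M)^{B/2}\leq(4p/M)^{B/2}.
\]
By \eqref{eq:est} and Lemma \ref{lem:simple}, $4p/M\leq n^{-\eps/4+o(1)}\leq n^{-\eps/5}$. Averaging over $\iota$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $S=n^{\sqrt K/1000}$, so that $S\geq n$. Take $\eps=1$ and $t=B=\lfloor\sqrt{K/20}\rfloor\geq\sqrt K/5$. Condition \eqref{eq:par} holds, since $t\log K\leq\log n/(2\sqrt{20})\leq(\log n)/8$.

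The input of each hidden unit, and the affine part of each logit, is $S^7$ times a feature. The function $v\mapsto\sigma(S^7v)/(2S^7)$ is $1$-Lipschitz and maps $[-1,1]$ into itself. So each logit can be written as
\[
\Phi_y=\sum_{i=0}^ma_i\psi_i(\phi_i),\qquad\sum_i|a_i|\leq S^7+m\cdot S\cdot2S^7\leq3S^9,
\]
where the $\phi_i$ are features and the $\psi_i:[-1,1]\to[-1,1]$ are $1$-Lipschitz. Replace each $\phi_i$ by the member of $\mathcal N$ given by Lemma \ref{lem:simple}, and apply Lemma \ref{lem:tables} with $D=1$. As $|\Xi_y|\leq1$, we get
\[
|\E[\Phi_y\Xi_y]|\leq3S^9\big((H+1)n^{-t/5}+n^{-t/10}\big)\leq6S^{10}n^{-t/10}\leq6S^{-10}.
\]
By convexity, $\ln\sum_ye^{\Phi_y}\geq\ln n+\frac1n\sum_y\Phi_y$. With Lemma \ref{lem:plant}, the expected log loss is therefore
\[
\E\Big[\ln\sum_ye^{\Phi_y}-\Phi_{\ans}\Big]\geq\ln n-\sum_y\E[\Phi_y\Xi_y]\geq\ln n-6nS^{-10}\geq\ln n-S^{-1}.
\]
A layer that solves the problem has log loss at most $\ln(3/2)$, so this one does not.

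\smallskip
(b) The heads will check short paths, and the hidden units will join them. Let $k=\lceil\sqrt K\rceil$, and cut the $K$ steps into $g\leq k$ segments of length at most $k$. A {\em path} for a segment of length $\ell$ is a sequence in $[n]^{\ell+1}$. A sentence {\em contradicts} a path if, at the corresponding step, it sends a point of the path to something other than the next point.

Encode each sentence and the query as a single one-hot token. Use one head for every segment and path, writing into a coordinate of its own. The head gives score $2\lambda$ to contradicting sentences, $\lambda$ to the query and $0$ to all other tokens. Its value is $1$ on the query and $0$ elsewhere. Its output is within $Ne^{-\lambda}$ of the indicator that no sentence contradicts the path.

Let $\theta_i(a,a')$ be the sum of these outputs over the paths from $a$ to $a'$ in segment $i$. For a suitable $\lambda=O(k\log n)$, it is within $1/(4g)$ of the indicator that segment $i$ maps $a$ to $a'$. For every $(c_0,\dots,c_g)\in[n]^{g+1}$, take the hidden unit
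\[
\relu\Big(\mathbf 1[x=c_0]+\sum_{i=1}^g\theta_i(c_{i-1},c_i)-g-\tfrac12\Big).
\]
It is at least $1/4$ for the sequence that the composition actually visits, and $0$ for every other sequence. Let $\Phi_y$ be $8n$ times the sum of the units with $c_g=y$. Then $\Phi_{\ans}\geq2n$, and the other logits vanish. Finally $H\leq kn^{k+1}$, $m\leq n^{k+1}$ and $d=Kn^2+n+H$, and all three are at most $n^{\sqrt K+4}$.
\end{proof}

\begin{remark}\label{rem:need}
Some restriction on $\Phi$ is necessary for any bound of this kind. In dimension $Kn+1$, a single head with uniform attention can deliver each $f_i(a)/N$ in a coordinate of its own, and an arbitrary $\Phi$ can then output the answer.
\end{remark}

\begin{remark}
The average-case statement uses permutations, whereas \cite{PNP24} uses uniform functions. For uniform functions the statement about log loss is false, since the answer lies in the image of $f_K$, and one head can find that image.
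\end{remark}

\subsection*{Chain of Thought}

What can a very wide layer do if it may also write down intermediate results? Let its logits range over a vocabulary $\Sigma\supseteq[n]$ with $|\Sigma|\leq n^2$. In a CoT step, a symbol is drawn from the softmax of the logits and appended to the prompt, as a token in $[-S,S]^d$ that depends on the symbol and its position. The symbol drawn after $R$ such steps is the answer. We now allow an arbitrary Lipschitz $\Phi$. By Remark \ref{rem:need}, the exponent $1-\eps$ below cannot be raised above $1$.

\begin{theorem}\label{thm:cot}
Fix $0<\eps<1$ and let $n$ be sufficiently large. Suppose that $s\geq1$, $R\geq0$ and
\[
10^6\,s(R+1)/\eps^3\leq K\leq n^{\eps^2/(10^6s)}.
\]
With $R$ CoT steps, a Lipschitz layer of size $n^s$ and dimension $d\leq n^{1-\eps}$ answers a random permutation prompt correctly with probability at most $1/n+1/n^2$.
\end{theorem}

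The case $R=0$ is the direct counterpart of the main theorem of \cite{PNP24}. The condition $H(d+1)p\geq n\log n$ required there can be met with $n$ heads. Here, for every large constant $K$, either $d>n^{1-\eps}$ or the size is $n^{\Omega(K)}$.

\begin{proof}
Let $S=n^s$. Use planted prompts with $\eps/2$ in place of $\eps$, and with $t=\lceil150s/\eps\rceil$ and $B=\lceil100(R+1)/\eps\rceil$. The hypothesis on $K$ gives \eqref{eq:par}. Also $\eta\leq n^{-15s}$ and $(R+1)d\leq Kd\leq n^{1-\eps/2}$.

Fix a string $\tau$ of at most $R$ symbols, and let $z^\tau$ be the vector computed at the last token when $\tau$ is appended to the prompt. The appended tokens join the item $*$, so each coordinate of $z^\tau$ is $S^5$ times a feature. The profile of a head depends on $\tau$ only through its length and its last symbol. Hence all these features together use at most $H(R+1)n^2\leq n^{s+3}$ profiles. By Lemma \ref{lem:simple}, for all $\iota$, $T$ and $\tau$ there is a $P^\tau\in\mathcal N^d$ such that
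\[
\|z^\tau-S^5P^\tau(u)\|_\infty\leq S^5\beta(\iota)\quad\text{for all }u,\qquad\text{where }\E\beta\leq2n^{s+3}\eta.
\]

For $\omega\in\Sigma^{R+1}$, let $G_\omega$ be the probability that the layer generates $\omega$. Let $\widetilde G_\omega$ be the same probability when every $z^\tau$ is replaced by $S^5P^\tau(u)$. Changing one generation step at a time and using \eqref{eq:soft}, we obtain
\[
\E\sum_\omega|G_\omega-\widetilde G_\omega|\leq2(R+1)S^6\,\E\beta\leq n^{5-8s}\leq n^{-3}.
\]
Each $\widetilde G_\omega$ is a fixed $[0,1]$-valued function of $(R+1)d$ members of $\mathcal N$. Lemma \ref{lem:tables} gives $|\E[\widetilde G_\omega\Xi_y]|\leq n^{-\eps B/20}\leq n^{-5(R+1)}$ for every $y$. By Lemma \ref{lem:plant}, the probability of a correct answer is
\[
\sum_{\tau\in\Sigma^R,\,y\in[n]}\E\big[G_{\tau y}\mathbf 1[\ans=y]\big]
\leq\frac1n+\sum_{\tau,y}\E[G_{\tau y}\Xi_y]
\leq\frac1n+n^{-3}+n^{2(R+1)-5(R+1)}\leq\frac1n+\frac1{n^2}.\qedhere
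\]
\end{proof}

\begin{remark}
The tradeoff is tight up to a factor depending on $\eps$: for $R<n$ and $k\leq n$, size $n^{k+2}$ and dimension $O(k)$ suffice for $K=k(R+1)$. Number the possible sentences lexicographically. Those that contradict a given path of length $k$ form at most $2k$ intervals, so some polynomial $p$ of degree at most $4k$ is positive on them and negative on the others. Encode sentence number $\nu$ by the rescaled powers $1,\nu,\dots,\nu^{4k}$. The query consists of two constant tokens, {\tt yes} and {\tt no}, followed by a pointer token for $x$, and each generated token is a pointer token. The pointer token for the point $a$ after $\rho$ segments holds the rescaled powers $1,\mu,\mu^2$ of $\mu=\rho n+a$. The four kinds of tokens use disjoint coordinates.

Take a head for each segment and path, and let $\mu_0$ be the code of the start of the path. When the current token has code $\mu$, the head gives score $\lambda p(\nu)$ to sentences, $\lambda(2(\mu-\mu_0)^2-1)$ to {\tt no}, $0$ to {\tt yes}, and $-\lambda$ to pointer tokens. Only {\tt yes} has a nonzero value, namely the endpoint of the path, written into one shared coordinate. For large $\lambda$ this coordinate $\zeta$ is within $1/4$ of the next pointer, and the logits $-n|\zeta-y|$ generate it with overwhelming probability.
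\end{remark}

\section{Composition and a Second Layer}

A second layer can look up a table at a computed address, so the planted prompts above are no longer hard. We turn instead to long chains over a fixed domain. In this section each sentence and the query have a fixed constant number of tokens, so $N=O(K)$.

A {\em two-layer Transformer of size $S$} is a Lipschitz layer with outputs in $\R^d$, followed by a standard $\relu$ layer with $m\geq1$ hidden units. Neither layer is masked. The input tokens and the parameters of both layers obey the bounds for size $S$, and the score matrices of the second layer also have entries in $[-S,S]$.

\begin{theorem}\label{thm:two}
There is a constant $\gamma>0$ such that the following holds for large $K$. Suppose that a two-layer Transformer of size $S$ solves $K$-fold composition with $n=8$, and that either
\begin{enumerate}
\item[(a)] $dm\leq K^{1/3}$, or
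\item[(b)] the map $\Phi$ of the first layer is the identity and $m\leq K^{1/3}$.
\end{enumerate}
Then $S\geq K^{\gamma\log K}$.
\end{theorem}

Here we use multiparty Communication Complexity, as H\aa stad and Goldmann \cite{HG91} did for threshold circuits. The input is a $\nu\times r$ matrix $u$ of bits, and player $l\in[r]$ sees every column except column $l$. A {\em cylinder intersection} is a product of $r$ Boolean functions, the $l$th of which ignores column $l$. Let $\|F\|_*$ be the least $\sum_i|a_i|$ over all ways of writing $F=\sum_ia_iC_i$ with cylinder intersections $C_i$. This norm satisfies $\|FF'\|_*\leq\|F\|_*\|F'\|_*$. The indicator of a transcript is a cylinder intersection, so a $[-1,1]$-valued function computed by a $\kappa$-bit protocol has norm at most $2^\kappa$. We need three known results.

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[(i)] \cite{BNS92} For $\GIP(u)=\bigoplus_{j\leq\nu}\bigwedge_{l\leq r}u_{j,l}$ and uniform $u$, every $F$ satisfies $|\E[(-1)^{\GIP}F]|\leq\|F\|_*\,e^{-\nu/4^r}$.
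\item[(ii)] \cite{BCWZ99} For $0<\beta\leq1/3$, some real polynomial of degree $O(\sqrt{N\log(1/\beta)})$ is within $\beta$ of the AND function everywhere on $\{0,1\}^N$.
\item[(iii)] \cite{New64} For an integer $\delta\geq5$, let $U(v)=\prod_{i=0}^{\delta-1}(v+e^{-i/\sqrt\delta})$, $P(v)=v(U(v)-U(-v))$ and $Q(v)=U(v)+U(-v)$. Then $P/Q$ is within $3e^{-\sqrt\delta}$ of $|v|$ on $[-1,1]$.
\end{enumerate}
\end{lemma}

The hard instances below encode the function of \cite{RW93}. The combination of (i) and (ii) follows work on formulas with low-communication leaves \cite{KKLMO20}, and the use of (iii) follows \cite{BRS95}. These tools apply because, however many heads there are, each of them chooses among only $N$ tokens.

\begin{proof}[Proof of Theorem \ref{thm:two}]
Suppose that $S<K^{\gamma\log K}$, and set
\[
t=\lfloor(\log K)/100\rfloor,\quad r=2t+3,\quad g=\lceil K^{1/20}\rceil,\quad\nu=\Big\lfloor\frac K{r(g+1)+1}\Big\rfloor,\quad\beta=K^{-t/50}.
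\]
Then $\nu/4^r\geq K^{0.9}$. Call an error {\em negligible} if it is at most $(SK)^{O(1)}\beta$, with constants that do not depend on $\gamma$. For small enough $\gamma$, all negligible errors below tend to $0$. Let $D=d$ in case (a) and $D=1$ in case (b).

\paragraph{The instances.} Take $\nu$ rows, each consisting of $r$ groups of $g$ bits. Identify $[8]$ with the triples $(a,c,b)\in\{0,1\}^3$, and let $x=(0,1,0)$. Each bit contributes the function that adds it to $a$ modulo $2$. After each group we apply $(a,c,b)\mapsto(0,c\wedge a,b)$, and after each row we apply $(a,c,b)\mapsto(0,1,b\oplus c)$. Pad with identities to $K$ functions. The answer is $(0,1,\GIP(u))$, where $u_{j,l}$ is the parity of group $l$ in row $j$. Each token depends on at most one bit.

\paragraph{The first layer.} Leave one uniformly chosen bit of each group free, and fix all other bits at random. The free bits are then the $u_{j,l}$ or their negations.

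Consider a head of the first layer, and fix the querying token to be one of its at most $2N$ possibilities. As in Lemma \ref{lem:simple}, give a clock to every pair consisting of a position and a value of its bit, and one clock to each constant position. Order the bits by their earliest clock, and call the value to which that clock belongs {\em preferred}. Suppose that among the first $\ell=\lceil K^{1/40}\rceil$ bits at most $t$ are free, and one is fixed to its preferred value. Then the winner depends only on those free bits. The clocks are independent of the restriction, so this fails with probability at most $(\ell/g)^{t+1}+2^{t-\ell}\leq\beta$.

Summing over heads and querying tokens, we find a restriction for which every one of these failure probabilities, now over the clocks alone, is at most $2NH\beta$. Fix it. The actual querying token depends on one more bit. So, up to negligible error, every coordinate of every $z_j$ is $S^5$ times a $(t+1)$-mixture in the variables $u$.

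\paragraph{Protocols for scores and values.} A function of at most $2t+2$ variables ignores some column. A $(2t+2)$-mixture is therefore a sum of $r$ numbers in $[-1,1]$, each known to one player. By announcing these to accuracy $\beta/r$, the players approximate the mixture using $\log^{O(1)}K$ bits.

Consider a head of the second layer at the last token, and a linear functional of its output with coefficients bounded by $S^{O(1)}$. Let $\lambda_j$ and $v_j$ be the score and the scalar value of position $j$; both are bounded by $S^{O(1)}$. In case (a), they are $S^{O(1)}$-Lipschitz functions of the $2d$ coordinates of $z_j$ and $z_N$ on the relevant range. In case (b), $\lambda_j$ is bilinear and $v_j$ is linear in these coordinates, so each is $S^{O(1)}$ times a $(2t+2)$-mixture, up to negligible error. In both cases there is a protocol of cost $\kappa=D\log^{O(1)}K$ whose transcript $\tau_j$ determines approximations $\hat\lambda_j(\tau_j)$ and $\hat v_j(\tau_j)$ with negligible error. By \eqref{eq:soft}, using them changes the output of the head negligibly.

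\paragraph{The second layer.} Let $E_1,\dots,E_N$ be independent exponential variables of rate $1$. The approximate output of the head is the expectation over the $E_i$ of
\[
\sum_{j=1}^N\sum_\tau\hat v_j(\tau)\,\mathbf 1[\tau_j=\tau]\prod_{i\neq j}\mathbf 1\big[E_ie^{-\hat\lambda_i(\tau_i)}>E_je^{-\hat\lambda_j(\tau)}\big],
\]
where $\tau$ ranges over the possible transcripts for position $j$. Fix the $E_i$, and replace each product by the polynomial of Lemma \ref{lem:known}(ii), which has degree $\Delta=O(\sqrt K\log K)$. Only $N$ pairs $(j,\tau)$ are active on any input, so the error is negligible.

The polynomial is bounded by $2$ on the cube. Its Fourier expansion thus has at most $(N+1)^\Delta$ terms, with coefficients at most $2$ in absolute value. Each term is a product of at most $\Delta$ signs, each determined by one transcript $\tau_i$, so it has norm at most $2^{\kappa\Delta}$. Now sum over $j$ and $\tau$, average over the $E_i$, and sum over the heads. The residual term is approximated directly by a protocol of cost $\kappa$. We conclude that any affine function $L$ of the input to the last feed-forward block, with coefficients bounded by $S^{O(1)}$, has an approximation $\widetilde L$ with negligible error and
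\[
\|\widetilde L\|_*\leq\Gamma:=\exp\big(D\sqrt K\log^{O(1)}K\big).
\]

\paragraph{The feed-forward block.} Let $F$ be the logit of $(0,1,0)$ minus the logit of $(0,1,1)$. Since the Transformer solves the problem, $(-1)^{\GIP}F\geq\ln2$ everywhere. Using $\relu(v)=(v+|v|)/2$, write $F=L_0+\sum_{i=1}^ma_i|L_i|$, with $|a_i|\leq S$ and each $L_i$ as above. Choose $Y=S^{O(1)}$ with $Y\geq1$ and $|\widetilde L_i|\leq Y$ for all $i$.

Take $\delta=\lceil\log^4K\rceil$ in Lemma \ref{lem:known}(iii), and put $P_i=P(\widetilde L_i/Y)$ and $Q_i=Q(\widetilde L_i/Y)$. Then $\widetilde F=\widetilde L_0+Y\sum_ia_iP_i/Q_i$ differs negligibly from $F$, so $(-1)^{\GIP}\widetilde F\geq1/2$. The polynomial $Q$ is even and has nonnegative coefficients, so $Q\geq Q(0)\geq e^{-\delta^2}$. The coefficients of $P$, and those of $Q$, are nonnegative and sum to at most $2^{\delta+1}$, so $\|P_i\|_*,\|Q_i\|_*\leq(2\Gamma)^{\delta+1}$. Clearing denominators, $F^\circ=\widetilde F\prod_iQ_i$ satisfies
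\[
(-1)^{\GIP}F^\circ\geq\tfrac12e^{-m\delta^2},\qquad\|F^\circ\|_*\leq(\Gamma+YSm)(2\Gamma)^{(\delta+1)m}\leq\exp\big(K^{5/6}\log^{O(1)}K\big),
\]
where we used $mD\leq K^{1/3}$. For large $K$ this contradicts Lemma \ref{lem:known}(i), because $\nu/4^r\geq K^{0.9}$.
\end{proof}

\section{Discussion}

The difficulty of composition for a shallow Transformer outlasts the information bottleneck found in \cite{PNP24}. A layer that can hold its entire prompt must still, in effect, enumerate paths. Sharing the enumeration between the heads and the hidden units reduces the cost from about $n^K$ to $n^{O(\sqrt K)}$, and Theorem \ref{thm:main} shows that no choice of weights improves this exponent by more than a constant factor.

These results have limitations. They need more than two functions, which is unavoidable for a superpolynomial bound, by the construction in Theorem \ref{thm:main}(b). We have not optimized the constants, and the bounds are asymptotic. The size includes the magnitude of the weights, and the arithmetic is exact, so we do not cover models that compute with exponentially small margins or by exploiting rounding. In particular, we do not settle the question of \cite{RST26} about explicit functions that need exponentially many heads at unbounded precision.

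Two of these restrictions would be hard to remove. One uniform head can hand the whole prompt to the feed-forward block, and two $\relu$ units simulate a threshold gate with integer weights. With unrestricted weights, a standard layer therefore simulates threshold circuits of depth two. With a second hidden layer, it simulates majority circuits of depth three. To our knowledge, no superpolynomial lower bound is known against either class for a function in {\bf P}. A more approachable question may be to combine our bounds with those of \cite{CPW24}: can a constant number of masked layers of small dimension compose long chains of functions if each layer has polynomially many heads?

\end{document}
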